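\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\transp}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcounter{claim}
\newenvironment{claim}
{\refstepcounter{claim}\begin{trivlist}\item[]{\bf Claim~\theclaim.}\space\itshape}
{\end{trivlist}}
\newenvironment{cpf}
{\begin{trivlist}\item[]{\em Proof of claim. }}
{$\hfill\diamond$\end{trivlist}}

\begin{document}

\begin{frontmatter}

\title{The Complexity of the $k$-aggregation Closure for Covering Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-aggregation closure of a covering set is known to be a polyhedron. We determine how hard it is to use this polyhedron. For every fixed $k$, the membership problem is $\Pi_2^p$-hard for covering polyhedra with only $k+1$ constraints, and it is $\Pi_2^p$-complete in the $0/1$ case. Thus, unless the polynomial hierarchy collapses, the closure is harder than the integer hull that it relaxes. Nevertheless, almost all of its strength is available in polynomial time. For fixed $k$, $t$ and $\eps$, every mixed-integer covering program, with any number of constraints and with arbitrary coefficients and bounds, has a linear relaxation of polynomial size that is as strong as $t$ rounds of $k$-aggregation cuts up to a factor $1+\eps$. For one round, the dependence of the degree on $\eps$ is optimal up to a logarithmic factor.
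\end{abstract}

\end{frontmatter}

\section{Introduction}

Many cutting-planes for integer programs are found in two steps: the constraints are combined into a few implied inequalities, and a cut is derived from these inequalities and the variable bounds. The $k$-aggregation closure of Bodur, Del~Pia, Dey, Molinaro and Pokutta \cite{bodur} is the result of adding all cuts that can be obtained in this way from $k$ implied inequalities. We study it for covering problems.

Fix upper bounds $u\in(\N\cup\{\infty\})^n$ and a set $J\subseteq[n]$ of integer coordinates. Let $[0,u]:=\{x\in\R^n\mid 0\le x\le u\}$ and $\mathcal Z:=\{x\in[0,u]\mid x_j\in\Z\ \forall j\in J\}$. A \emph{covering set} is a non-empty set $Q$ of all points of $[0,u]$ that satisfy some family of inequalities $a^\transp x\ge \beta$ with $(a,\beta)\ge0$. If the family is finite, we write $Q=\{x\in[0,u]\mid Ax\ge b\}$ and call $Q$ a \emph{covering polyhedron}. The \emph{integer hull} of $Q$ is $Q_I:=\conv(Q\cap\mathcal Z)$.

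\begin{definition}
The \textbf{$k$-aggregation closure} of a covering set $Q$ is
\begin{equation}\label{eq:closure}
\A_k(Q):=\bigcap_{(D,f)}\conv\{x\in\mathcal Z\mid Dx\ge f\},
\end{equation}
where $Dx\ge f$ ranges over all systems of $k$ inequalities with non-negative data that are valid for $Q$. We set $\A_k^0(Q):=Q$ and $\A_k^t(Q):=\A_k(\A_k^{t-1}(Q))$.
\end{definition}

For a covering polyhedron, Farkas' Lemma shows that it is enough to take $(D,f)=(\Lambda A,\Lambda b)$ with $\Lambda\ge0$. For a pure integer program, $\A_1(Q)$ lies in the Chv\'atal-Gomory closure and $\A_2(Q)$ lies in the split closure; see \cite{bodur,basujiang}. For $0/1$ variables, $\A_1(Q)$ is the knapsack closure of Fischetti and Lodi \cite{fischettilodi}.

Bodur et al.\ asked whether the aggregation closure is a polyhedron. In the pure integer case without upper bounds, this was proved by Pashkovich et al.\ \cite{pashkovich} for packing and covering polyhedra, by Del~Pia et al.\ \cite{delpia} for packing sets, and by Zhu \cite{zhu} for covering sets. These proofs rest on Dickson's Lemma and its generalizations. They show that finitely many cuts suffice, but they do not say whether the strength of these cuts can be obtained efficiently. This is the question that we answer.

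\subsection{Complexity of the $k$-aggregation Closure}

Membership in the integer hull is in NP, and it is NP-complete already for one constraint \cite{chenzhu}. Membership in the Chv\'atal-Gomory closure or in the split closure is coNP-complete \cite{eisenbrand,capraraletchford}. Our first result places the $k$-aggregation closure one level higher in the polynomial hierarchy.

\begin{theorem}\label{theo:hard}
Fix $k\ge1$ and let all variables be integer. It is $\Pi_2^p$-hard to decide whether $(\frac12,\ldots,\frac12)\in\A_k(Q)$ for a rational covering polyhedron $Q$ with $k+1$ constraints, both when there are no upper bounds and when $u=\one$. For rational covering polyhedra with finite upper bounds, membership in $\A_k(Q)$ is $\Pi_2^p$-complete.
\end{theorem}

The number $k+1$ is the threshold, since $\A_k(Q)=Q_I$ when there are at most $k$ constraints. Unless the polynomial hierarchy collapses, aggregation cuts cannot be separated in polynomial time even with an oracle for integer programming. Separation problems at the second level of the hierarchy were studied, for other families of inequalities, by Lodi et al.\ \cite{lodi}.

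Our main result is that this difficulty disappears if we give up a factor $1+\eps$.

\begin{theorem}\label{theo:main}
Fix $k,t\ge1$ and $\eps\in(0,\frac12]$. Given a rational covering polyhedron $Q$ of encoding length $N$, with arbitrary $u$ and $J$, one can construct in time $O(N^d)$ a linear extended formulation of a polyhedron $R$ such that $Q_I\subseteq R\subseteq Q$ and
\[
\min\{(1+\eps)x,\,u\}\in\A_k^t(Q)\qquad\text{for all }x\in R.
\]
Here $d=2^{O(t^2)}\big(\frac k\eps\log\frac1\eps\big)^t$.
\end{theorem}

The relaxation $R$ does not depend on an objective function, and for every $c\ge0$ it satisfies
\[
\frac1{1+\eps}\min_{x\in\A_k^t(Q)}c^\transp x\ \le\ \min_{x\in R}c^\transp x\ \le\ \min_{x\in Q_I}c^\transp x .
\]
As is usual in the approximation of closures, $R$ may be stronger than the closure in some directions. For $t=1$ the degree is $O(\frac k\eps\log\frac1\eps)$, and Proposition~\ref{prop:lower} shows that degree $\Omega(\frac1\eps)$ is necessary.

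The best previous guarantee for the aggregation closure is a factor $2$: Bodur et al.\ \cite{bodur} showed that the integer hulls of the individual constraints, or the knapsack cover inequalities of \cite{carr}, approximate $\A_1(Q)$ within this factor. A factor $1+\eps$ was known for the weaker Chv\'atal-Gomory closures of $0/1$ covering problems with bounded coefficients, by Bienstock and Zuckerberg \cite{bz}, Mastrolilli \cite{mastrolilli} and Fiorini et al.\ \cite{fhw}. Eisenbrand et al.\ \cite{efrw} recently obtained the analogous linear relaxations for $0/1$ packing problems. These results use the fact that rounding a large right-hand side changes it very little. For aggregation cuts, the right-hand side gives no such control.

Theorem~\ref{theo:main} contains the case of at most $k$ constraints. For a single constraint, Bazzi et al.\ \cite{bazzi} gave a relaxation of size $n^{O(\log n)}$ with gap $2+\eps$, and the polynomial formulations of \cite{bm,pritchard} for covering problems depend on the objective. The point of the theorem, however, is that the number of constraints is unrestricted. One linear program, built from the given rows only, serves all choices of multipliers at once, and also all aggregations of the cuts from earlier rounds.

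The proof combines several known ideas. The relaxation is a level of a Sherali-Adams type hierarchy \cite{sa} in auxiliary variables. The use of Karchmer-Wigderson games \cite{kw} to build formulations, and the division of items by their size relative to a residual demand, come from \cite{bazzi}. Repeating a construction that fixes one variable at a time comes from \cite{bz,fhw}, and fixing the expensive items before rounding a vertex is classical \cite{friezeclarke}. We add two steps. Proposition~\ref{prop:select} selects an item with probability bounded by its contribution to a constraint, using a randomized search whose error bound is implied by the linear program itself. Proposition~\ref{prop:round} identifies a consequence of this property that is inherited by the $k$-aggregation closure.

In Sect.~\ref{sec:hard} we prove Theorem~\ref{theo:hard}. Sect.~\ref{sec:local} introduces the relaxations, and Sect.~\ref{sec:main} uses them to prove Theorem~\ref{theo:main}.

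\paragraph{Notation}
We write $\N:=\{0,1,\ldots\}$ and $[n]:=\{1,\ldots,n\}$. The all-ones vector is $\one$, the $j$-th unit vector is $e^j$, and $\log$ is the binary logarithm. Minima of vectors are taken coordinatewise. For a statement $\sigma$, the symbol $[\sigma]$ is $1$ if $\sigma$ holds and $0$ otherwise. A set $K\subseteq[0,u]$ is \emph{increasing} if $x\in K$ and $x\le x'\le u$ imply $x'\in K$. The covering sets are exactly the non-empty closed convex increasing sets. Each convex hull in \eqref{eq:closure} is an increasing polyhedron, so $\A_k(Q)$ is again a covering set.

\section{Hardness of the $k$-aggregation Closure}\label{sec:hard}

Any $k$ aggregations of $k+1$ constraints are blind to some direction in the space of slacks. We construct an instance in which the centre of the cube survives exactly when every direction is close to the slack vector of a $0/1$ point. The following lemma merges a system of equations into a single one.

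\begin{lemma}\label{lem:merge}
Let $x^*:=\frac12\one\in\R^{2p}$, and let $C\ne0$ be an integer matrix such that $Cx^*$ is integral. One can compute in polynomial time a positive integer vector $w$ such that $w^\transp x^*\in\Z$ and, for $x\in\N^{2p}$, we have $w^\transp x=w^\transp x^*$ iff $Cx=Cx^*$ and $\one^\transp x=p$.
\end{lemma}

\begin{proof}
Let $C_1,\ldots,C_e$ be the rows of $C$, let $B:=(2p+1)\max_{i,j}|C_{ij}|+1$, and set $w^\transp:=B^e\one^\transp+\sum_{i=1}^eB^{i-1}C_i$. Then $w$ is positive, $w^\transp x^*$ is an integer, and the ``if'' direction is clear.

Let $x\in\N^{2p}$ satisfy $w^\transp(x-x^*)=0$, and put $\nu:=\one^\transp x-p$. Since $\|x-x^*\|_1\le2p+\nu$, each $C_i(x-x^*)$ is an integer of absolute value at most $(B-1)\max\{1,|\nu|\}$. Hence $B^e|\nu|\le(B^e-1)\max\{1,|\nu|\}$, which forces $\nu=0$. Now $\sum_iB^{i-1}C_i(x-x^*)=0$ with coefficients of absolute value at most $B-1$. A last non-zero term would outweigh the others, so all coefficients vanish.
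\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hard}]
Let $\varphi(y,\beta)$ be a Boolean formula in two blocks of variables. We identify $y\in\{0,1\}^r$ with an integer in $\{0,\ldots,\Delta-1\}$, where $\Delta:=2^r$. Call $y$ \emph{bad} if no $\beta$ satisfies $\varphi(y,\beta)$. Deciding that no $y$ is bad is $\Pi_2^p$-complete \cite{stockmeyer}. Define
\[
\mathcal D:=\{d\in\Z^{k+1}\mid\|d\|_\infty=\Delta\}\setminus\{\pm(\Delta,-y,0,\ldots,0)\mid y\text{ is bad}\}.
\]

\begin{claim}
One can compute in polynomial time an integer matrix $F$ and a rational matrix $G$ such that $\mathcal D=\{Gs\mid s\in\{\pm1\}^p,\ Fs=0\}$.
\end{claim}
\begin{cpf}
A circuit of polynomial size verifies $d\in\mathcal D$ from the binary digits of $d+\Delta\one$ and a witness $\beta$. For $0/1$ variables, a gate $v=\neg v_1$ is expressed by $v+v_1=1$, and a gate $v=v_1\wedge v_2$ by $v_1+v_2=2v+v'$ with a new variable $v'$. So $\mathcal D$ is an affine image of the $0/1$ solutions of a system of linear equations. Substitute $(1+s_j)/2$ for the $j$-th variable, multiply all constant terms by a new sign $s_0$, and clear denominators in the equations. The solutions with $s_0=1$ give $\mathcal D$, and those with $s_0=-1$ give $-\mathcal D=\mathcal D$.
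\end{cpf}

We use variables $x=(x^+,x^-)\in\R^{2p}$. The point $x^*=\frac12\one$ satisfies
\[
x^++x^-=\one,\qquad F(x^+-x^-)=0,
\]
and this system implies $\one^\transp x=p$. Let $w$ be the vector that Lemma~\ref{lem:merge} gives for it. Then the points $x\in\N^{2p}$ with $w^\transp x=w^\transp x^*$ are exactly the $0/1$ points $x(s):=\frac12(\one+s,\one-s)$ with $s\in\{\pm1\}^p$ and $Fs=0$. Put $M:=1+w^\transp x^*\max_{i,j}|G_{ij}|$, and define $k+1$ constraints $Ax\ge b$ by
\[
Ax:=M(w^\transp x)\one+G(x^+-x^-),\qquad b:=Ax^*-\tfrac12\one .
\]
Both $A$ and $b$ are positive. Let $Q$ be the resulting covering polyhedron, with $u=\one$ or without upper bounds. We have
\begin{equation}\label{eq:slack}
Ax(s)-b=Gs+\tfrac12\one .
\end{equation}
Moreover, a point $x\in\N^{2p}$ with $w^\transp x<w^\transp x^*$ violates every constraint. Indeed, $\one^\transp x\le w^\transp x\le w^\transp x^*-1$, so every entry of $Ax-Ax^*$ is at most $-1$. We show that $x^*\in\A_k(Q)$ iff no $y$ is bad.

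\smallskip\noindent\textbf{Case 1}: No $y$ is bad.
Let $\Lambda\in\R_+^{k\times(k+1)}$, and choose $g$ in its kernel with $\|g\|_\infty=\Delta$. Rounding $g$ gives $d\in\mathcal D$ with $\|d-g\|_\infty\le\frac12$. Write $d=Gs$ with $Fs=0$. By \eqref{eq:slack},
\[
\Lambda\big(Ax(\pm s)-b\big)=\Lambda\big(\pm(d-g)+\tfrac12\one\big)\ge0 .
\]
Since $x^*$ is the midpoint of $x(s)$ and $x(-s)$, and $\Lambda$ was arbitrary, $x^*\in\A_k(Q)$.

\smallskip\noindent\textbf{Case 2}: Some $y$ is bad.
Take the $k$ multipliers $(y,\Delta,0,\ldots,0)$ and $e^3,\ldots,e^{k+1}$. Suppose that $x^*$ is a convex combination, with positive weights, of points of $\N^{2p}$ that satisfy these $k$ aggregations. All these points have $w^\transp x\ge w^\transp x^*$, hence equality. So they have the form $x(s)$, and the corresponding vectors $d=Gs\in\mathcal D$ average to zero.

For $i\ge3$ each of them has $d_i\ge-\frac12$, so $d_i\ge0$, and thus $d_i=0$. One of them has $yd_1+\Delta d_2\le0$, while the first aggregation gives $yd_1+\Delta d_2\ge-\frac12(y+\Delta)>-\Delta$. For this vector, $\Delta|d_2|<\Delta+y|d_1|\le\Delta^2$. Hence $|d_2|<\Delta$ and $|d_1|=\Delta$. Then $yd_1+\Delta d_2$ is a multiple of $\Delta$, so it is zero, and $d=\pm(\Delta,-y,0,\ldots,0)\notin\mathcal D$. This contradiction shows $x^*\notin\A_k(Q)$.

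\smallskip
It remains to prove membership in $\Pi_2^p$ when $\mathcal Z$ is finite. Given $\lambda\ge0$, consider the system in $\lambda'\ge0$ that requires $(\lambda')^\transp(Ax-b)\ge0$ for all $x\in\mathcal Z$ with $\lambda^\transp(Ax-b)\ge0$, and $(\lambda')^\transp(Ax-b)\le-1$ for all other $x\in\mathcal Z$. A multiple of $\lambda$ solves it, so it has a vertex solution, which has polynomial encoding length. Thus a point lies in $\A_k(Q)$ iff for every $\Lambda\ge0$ of polynomial encoding length there are $n+1$ solutions of $\Lambda Ax\ge\Lambda b$ in $\mathcal Z$ whose convex hull contains it.
\end{proof}

\section{Local Relaxations}\label{sec:local}

\begin{definition}
A \textbf{local system} for $X\subseteq\{0,1\}^n$ consists of:
\begin{enumerate}
\item a finite set $V$ of \textbf{variables}, each standing for a Boolean function of $z\in\{0,1\}^n$, among them the coordinates $z_1,\ldots,z_n$;
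\item a family of subsets of $V$, called \textbf{scopes}, which includes all singletons;
\item for each scope $S$, a \textbf{constraint} $\Gamma_S\subseteq\{0,1\}^S$ that contains the values of the variables in $S$ at every $z\in X$.
\end{enumerate}
\end{definition}

When we introduce a scope without naming a constraint, we mean $\Gamma_S=\{0,1\}^S$. When we impose a constraint, its variables form a scope. An integer-valued function is represented by its binary digits. A set $W\subseteq V$ has \emph{width} $d$ if it is contained in a union of $d$ scopes.

\begin{definition}
A \textbf{solution of level $d$} is a family $\mu$ of probability distributions $\mu_W$ on $\{0,1\}^W$, one for each $W$ of width $d$, such that $\mu_{W'}$ is the marginal of $\mu_W$ whenever $W'\subseteq W$, and $\mu_S(\Gamma_S)=1$ for every scope $S$. Its \textbf{mean} is the vector $x$ with $x_j=\mu(z_j=1)$.
\end{definition}

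We omit the subscript $W$, since the probability of an event does not depend on it. An event of probability one is \emph{certain}. Every $z\in X$ gives a solution with mean $z$, so the means form a polytope containing $\conv(X)$. If there are $2^{O(L)}$ scopes, each of size $O(L)$, then the solutions of level $d$ are described by a linear system of size $2^{O(dL)}$.

A solution need not come from a distribution on $X$, but it can be conditioned. Let $\mu$ have level $d$, and let $\omega$ be an assignment to a set of width $r<d$ with $\mu(\omega)>0$. Then $\mu^\omega(\cdot):=\mu(\cdot\wedge\omega)/\mu(\omega)$ is a solution of level $d-r$.

A \emph{decision tree} queries variables one at a time, and each query may depend on the earlier answers. It has \emph{width} $r$ if the variables queried on any root-leaf path form a set of width $r$. We identify a leaf with its list of answers.

\begin{lemma}\label{lem:tree}
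Let $\mu$ be a solution of level $d$, and consider a decision tree of width $r\le d$. Then the numbers $\mu(\omega)$ form a probability distribution on its leaves $\omega$. For every event $\mathcal E$ on a set of width $d-r$, we have $\mu(\mathcal E)=\sum_\omega\mu(\mathcal E\wedge\omega)$. In particular, if $r<d$, then the mean of $\mu$ is the average of the means of the $\mu^\omega$.
\end{lemma}

\begin{proof}
If an inner node $\nu$ has children $\nu_0$ and $\nu_1$, then consistency of the marginals gives $\mu(\mathcal E\wedge\nu)=\mu(\mathcal E\wedge\nu_0)+\mu(\mathcal E\wedge\nu_1)$. Apply this from the root downwards. The trivial event gives the first assertion.
\end{proof}

So we can run a tree on $\mu$, and continue from the leaf $\omega$ by running another tree on $\mu^\omega$. Widths add up under this composition. A tree \emph{finds} $j\in[n]$ if it returns $j$ after having queried $z_j$ with answer $1$. A \emph{randomized} tree is a probability distribution on trees. If the answers make one of our instructions impossible to follow, the tree stops and \emph{fails}.

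\section{Approximating the $k$-aggregation Closure}\label{sec:main}

For $x\in[0,1]^n$, $E\subseteq[n]$ and $\theta\in(0,1)$, define $x^{\theta,E}\in[0,1]^n$ by
\[
x_j^{\theta,E}:=\begin{cases}0&\text{if }j\in E,\\ \min\{1,\,x_j/(1-\theta)\}&\text{if }j\notin E.\end{cases}
\]
The next property says that if the items outside $E$ do not suffice even after scaling, then an item of $E$ can be found. It refers to a fixed local system.

\begin{definition}
A covering set $K\subseteq[0,1]^n$ is \textbf{$(\eta,d)$-traceable} if the following holds for every solution $\mu$ of level at least $d$ with mean $x$, every $E\subseteq[n]$ and every $\theta\in[\eta,1)$: if $x^{\theta,E}\notin K$, then some decision tree of width $d$ finds an element of $E$ with probability at least $\theta/4$.
\end{definition}

Theorem~\ref{theo:main} rests on two propositions, in which all variables are binary.

\begin{proposition}\label{prop:select}
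There is an absolute constant $r_0$ with the following property. Let $L\ge4$ be an integer, and let $(a,b)\in\N^n\times\N$ have encoding length at most $2^L$. In time $2^{O(L)}$ one can construct a local system for $\{z\in\{0,1\}^n\mid a^\transp z\ge b\}$, with scopes of size $O(L)$, such that for every $y\in\{0,1\}^n$ with $U:=b-a^\transp y>0$ there is a randomized tree of width $r_0$ that either fails or finds an index $j$ with $y_j=0$. On every solution of level at least $r_0$ with mean $x$,
\[
\Pr[\text{it fails}]\le\frac2L,\qquad\Pr[\text{it finds }j]\le\Big(1+\frac2L\Big)\frac{a_jx_j}U\quad\forall j\in[n].
\]
\end{proposition}

\begin{proposition}\label{prop:round}
Let $\eta\in(0,1)$ and $T:=\lceil\frac{32k}\eta\ln\frac4\eta\rceil$. If a covering set $K\subseteq[0,1]^n$ is $(\eta/4,d)$-traceable, then $\A_k(K)$ is $(\eta,(T+1)d)$-traceable in the same local system.
\end{proposition}

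\begin{proof}[Proof of Theorem~\ref{theo:main}]
We may assume that $A$ and $b$ are integral and $b\ne0$. Put $\eta:=\eps/3$.

\smallskip\noindent\textbf{Case 1}: All variables are binary.
Let $\eta_0:=\eta/4^t$ and $L:=\lceil\max\{\log N,6/\eta_0\}\rceil$. Apply Proposition~\ref{prop:select} to each row of $Ax\ge b$, and take the union of these systems, which share the variables $z_1,\ldots,z_n$. This is a local system for $Q\cap\{0,1\}^n$.

\begin{claim}
$Q$ is $(\eta_0,r_0)$-traceable.
\end{claim}
\begin{cpf}
Suppose that $v:=x^{\theta,E}$ violates a row $a^\transp x\ge\beta$. Let $y_j:=[v_j=1]$. Then
\[
U:=\beta-a^\transp y>\sum_{j:\,y_j=0}a_jv_j=\frac1{1-\theta}\sum_{j\notin E:\,y_j=0}a_jx_j .
\]
So the tree of Proposition~\ref{prop:select} finds an element of $E$ with probability at least $1-\frac2L-(1+\frac2L)(1-\theta)\ge\theta-\frac4L\ge\frac\theta4$. Some outcome of its random choices does at least as well.
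\end{cpf}

Applying Proposition~\ref{prop:round} $t$ times, we see that $\A_k^t(Q)$ is $(\eta,d')$-traceable for some $d'=2^{O(t^2)}(\frac k\eps\log\frac1\eps)^t$. Let $R$ be the set of points of $Q$ that are means of solutions of level $d'$. It contains $Q_I$, and its formulation is constructed in time $2^{O(d'L)}$. No tree finds an element of $E=\emptyset$. Therefore
\begin{equation}\label{eq:binary}
\min\{\one,\,x/(1-\eta)\}\in\A_k^t(Q)\qquad\text{for all }x\in R .
\end{equation}
This suffices, because $1/(1-\eta)\le1+\eps$ and $\A_k^t(Q)$ is increasing.

\smallskip\noindent\textbf{Case 2}: $u$ and $J$ are arbitrary.
Let $\bar u_j:=\min\{u_j,\|b\|_\infty\}$. If $x\in Q\cap\mathcal Z$, then $\min\{x,\bar u\}\in Q\cap\mathcal Z$. The vertices of the polytope $P:=\conv(Q\cap\mathcal Z\cap[0,\bar u])$ have polynomial encoding length. So we can compute a negative power of two $h$, of polynomial encoding length, such that all their non-zero coordinates are at least $h/\eta$. Put $h_j:=1$ for $j\in J$ and $h_j:=h$ otherwise.

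For each $j$, choose positive integers $g_{j1},g_{j2},\ldots$ whose subset sums are exactly $0,1,\ldots,\bar u_j/h_j$; consecutive powers of two and one remainder will do. Define a non-negative matrix $W$ by $(W\xi)_j:=h_j\sum_lg_{jl}\xi_{jl}$. It maps the $0/1$ vectors onto the grid $\{x\in[0,\bar u]\mid x_j\in h_j\Z\ \forall j\}\subseteq\mathcal Z$. The set $Q':=\{\xi\in[0,\one]\mid AW\xi\ge b\}$, with binary variables, is a covering polyhedron of polynomial encoding length. Let $R'$ be its relaxation from Case~1, and set
\[
R:=\{x\in Q\mid W\xi\le(1+\eta)x\text{ for some }\xi\in R'\}.
\]
Rounding a vertex $v$ of $P$ up to the grid gives a point of $Q$ that is at most $(1+\eta)v$, so $v\in R$. As $R$ is convex and increasing, $Q_I\subseteq R$.

Next, $W(\A_k^s(Q'))\subseteq\A_k^s(Q)$ for all $s$. This is clear for $s=0$. If it holds for $s$ and $Dx\ge f$ is valid for $\A_k^s(Q)$, then $DW\xi\ge f$ is valid for $\A_k^s(Q')$, and $W$ maps its $0/1$ solutions into $\{x\in\mathcal Z\mid Dx\ge f\}$. This gives the inclusion for $s+1$.

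Finally, let $x\in R$, with $\xi$ as in the definition of $R$. By \eqref{eq:binary}, the point $W\min\{\one,\xi/(1-\eta)\}$ lies in $\A_k^t(Q)$. It is at most $\min\{\frac{1+\eta}{1-\eta}x,u\}\le\min\{(1+\eps)x,u\}$, and the theorem follows.
\end{proof}

The same argument applies to some non-polyhedral covering sets. Let all variables be integer with polynomially bounded $u$, and let $Q$ be defined by constraints $\sum_j\phi_{ij}(x_j)\ge b_i$, where each $\phi_{ij}$ is continuous, concave and non-decreasing, with $\phi_{ij}(0)=0$ and with given rational values at the integers. Put $(W\xi)_j:=\sum_{l=1}^{u_j}\xi_{jl}$, and give $\xi_{jl}$ the coefficient $\phi_{ij}(l)-\phi_{ij}(l-1)$ in row $i$ of $Q'$. Then $W(Q')\subseteq Q$ by concavity, every integer point of $Q$ is the image of one of $Q'$, and $R:=W(R')$ has the properties in Theorem~\ref{theo:main}.

\subsection{Proof of Proposition~\ref{prop:select}}

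We construct three kinds of trees, for sorting networks, for circuits and for binary search, and then combine them. The trees depend on $y$, but the local system must not. All sets of variables in this subsection have width bounded by an absolute constant, and we assume that the level of $\mu$ is a sufficiently large absolute constant. Note that $n\le2^L$, and put $M:=4Ln(n+1)$.

Ajtai, Koml\'os and Szemer\'edi \cite{aks} construct, in polynomial time, a comparator network of depth $O(\log M)=O(L)$ that sorts $M$ inputs. For $w\in\N^n$ with $\one^\transp w\le M$, feed $z_j$ into $w_j$ of its input wires, and the constant $0$ into the remaining ones. The outputs are $\sigma^w_s=[w^\transp z\ge s]$ for $s\in[M]$. To \emph{add the network of $w$} to a local system, we make the values of the wires variables. We impose the relation of each comparator, the value of the constant, and the inequalities $\sigma_s^w\ge\sigma_{s'}^w$ for $s<s'$. For each input-output path we also form a scope, consisting of its wires and of all wires that meet its comparators. There are $2^{O(L)}$ such paths.

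\begin{lemma}\label{lem:sort}
Suppose that the network of $w$ has been added. Let $y\in\{0,1\}^n$, and let $g\ge1$ be an integer with $w^\transp y+g\le M$. There is a randomized tree of width one with the following property. If $\sigma^w_{w^\transp y+g}=1$ is certain under a solution with mean $x$, then the tree finds an index $j$ with $y_j=0$ with probability one, and $\Pr[\text{it finds }j]\le w_jx_j/g$ for all $j$.
\end{lemma}

\begin{proof}
Call a wire \emph{positive} if its variable has value $1$ and the wire carries $0$ on input $y$. When the relation of a comparator holds, it has at least as many positive inputs as positive outputs. Indeed, a positive output requires a positive input by monotonicity, and if both outputs are positive then so are both inputs. For each comparator and each assignment to its four wires, fix a bijection between its outputs and its inputs. Choose it so that positive outputs are matched to positive inputs whenever the relation holds.

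The \emph{backward tree} of an output wire queries this wire, then queries the wires of the preceding comparator, follows the bijection, and continues until it reaches an input wire. The \emph{forward tree} of an input wire is defined in the same way in the other direction. A leaf of either tree is a path together with an assignment to its scope under which all bijections follow the path. So the leaves of the backward tree of output $s$ that end at input $e$ are exactly the leaves of the forward tree of $e$ that end at $s$. Let $p(s,e)$ be the total probability of those among them in which $e$ has value $1$. If $e$ carries $z_j$, then Lemma~\ref{lem:tree} for the forward tree gives $\sum_sp(s,e)=x_j$.

Now choose $s\in\{w^\transp y+1,\ldots,w^\transp y+g\}$ uniformly, and run its backward tree. Output $s$ is positive with probability one, so the tree ends at a positive input. This input carries some $z_j$ with value $1$, and $y_j=0$. We return $j$. Each of the $w_j$ wires carrying $z_j$ is reached with probability at most $x_j/g$.
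\end{proof}

A function $\tau(z)=[\sum_{j\le h}a_jz_j>\vartheta]$, with data of encoding length $2^{O(L)}$, has a circuit of fan-in two and depth $O(L)$ in the inputs $z_1,\ldots,z_h$. It is built in time $2^{O(L)}$ from carry-save adders and a comparison; see \cite{wegener}. To \emph{add the circuit of $\tau$}, we make its gates variables and impose their relations. For each input-output path we form a scope from its gates and their inputs. The next lemma is the argument of Karchmer and Wigderson \cite{kw}.

\begin{lemma}\label{lem:circuit}
Suppose that the circuit of $\tau$ has been added, and let $\tau(y)=0$. There is a tree of width one that, whenever $\tau=1$ is certain, ends with probability one by querying some $z_j$, $j\le h$, with an answer different from $y_j$.
\end{lemma}

\begin{proof}
The value of the output gate differs from its value on $y$. Query the inputs of this gate. By the relation of the gate, one of them also differs from its value on $y$. Move to that input and repeat.
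\end{proof}

The third tree compares the prefix counts $\pi_i:=\sum_{j\le i}z_j$ with $\alpha_i:=\sum_{j\le i}y_j$, and looks for a place where they stop being equal. Plain binary search would read up to $L$ numbers of about $L$ bits each, which is too much for a scope. We read only a few random parities per step instead. The next lemma is the noisy search of Feige et al.\ \cite{feige}, with the random choices reduced as in Newman \cite{newman}. We include a proof because we need it in constructive form.

Let $\kappa$ be the power of two with $\sqrt L\le\kappa<2\sqrt L$. Let $\ell=O(\log L)$ be such that the first $L^4$ primes are smaller than $2^\ell$. A \emph{word} is a sequence of $\kappa$ symbols of $\ell$ bits each.

\begin{lemma}\label{lem:noisy}
In time $2^{O(L)}$ one can compute a list of $L^{O(1)}$ seeds with the following properties. A seed and a word $\rho'$ determine a procedure that asks for $O(\log L)$ parities of the bits of an unknown word $\rho$ and returns an index in $[\kappa]$. If $\rho\ne\rho'$, then all but an $L^{-2}$ fraction of the seeds return the first $s$ with $\rho_s\ne\rho'_s$. The sequence of queries, together with the returned index, always belongs to a list of $L^{O(1)}$ \textbf{runs}, which is independent of $\rho'$ and can be computed in the same time.
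\end{lemma}

\begin{proof}
Take the complete binary tree with leaves $1,\ldots,\kappa$, and attach an infinite path below each leaf. Each node covers an interval of leaves, where a node on an attached path covers its own leaf. Let $s^*$ be the first index at which the words differ. The nodes that cover $s^*$ form a ray from the root. Whether a node lies on the ray, and which of its children does, is decided by testing at most three prefixes of $\rho$ and $\rho'$ for equality.

We walk from the root for $T=O(\log L)$ steps. In each step we draw four random vectors in $\mathbb F_2^{\kappa\ell}$, and test prefixes, padded with zeros, by comparing their inner products with these vectors. If the tests say that the current node is on the ray, we move to the indicated child. Otherwise we move to the parent, or stay if we are at the root. At the end we return the largest leaf covered by the current node.

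For a node $v$, let $v'$ be its deepest ancestor on the ray, possibly $v$ itself, and let $\psi(v)$ be the depth of $v'$ minus its distance from $v$. In each step, whatever happened before, all tests are right with probability at least $\frac{13}{16}$, and then $\psi$ increases by one. Otherwise it decreases by at most one. By the Azuma-Hoeffding inequality, a suitable $T=O(\log L)$ gives $\psi\ge T/2\ge\log\kappa$ at the end, except with probability $\delta:=L^{-2}/3$. In that case the final node covers only $s^*$.

A seed consists of the $4T\kappa\ell=O(L)$ random bits. Choose $m:=\lceil2\kappa\ell/\delta\rceil$ seeds one at a time by exhaustive search, each time minimizing $\sum_{\rho\ne\rho'}2^{e(\rho,\rho')}$, where $e(\rho,\rho')$ counts the chosen seeds that err on the pair. A random seed multiplies this sum by at most $1+\delta$ in expectation. So finally $e(\rho,\rho')\le2\kappa\ell+m\log(1+\delta)\le3\delta m$ for every pair. A run is determined by a seed and one of at most $4^T$ walks.
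\end{proof}

\begin{lemma}\label{lem:search}
In time $2^{O(L)}$ one can construct a local system for $\{0,1\}^n$ that contains $\pi_0,\ldots,\pi_n$, has scopes of size $O(L)$, and has the following property. For all $y\in\{0,1\}^n$ and $p\in[n]$ there is a randomized tree of constant width that either fails, or returns $i\in[p]$ after queries showing that $\pi_{i-1}=\alpha_{i-1}$ and $z_i\ne y_i$. If $\pi_p\ne\alpha_p$ is certain, then it fails with probability at most $2/L$.
\end{lemma}

\begin{proof}
The tree keeps an interval $[l,r]$, initially $[0,p]$, and works in $H:=\lceil L/\log\kappa\rceil\le L$ phases. In a phase, let $m_s:=l+\lfloor s(r-l)/\kappa\rfloor$ for $0\le s\le\kappa$. Choose one of the first $L^4$ primes $q$ and one of the seeds, uniformly and independently. Apply Lemma~\ref{lem:noisy} to the words
\[
\rho:=(\pi_{m_s}\bmod q)_{s\in[\kappa]},\qquad\rho':=(\alpha_{m_s}\bmod q)_{s\in[\kappa]},
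\]
and replace the interval by $[m_{s-1},m_s]$, where $s$ is the returned index. After the last phase, $r-l\le1$. If $r=l+1$, query $\pi_l,\pi_r,z_r$, and return $i:=r$ if $\pi_l=\alpha_l$ and $z_r\ne y_r$. In all other cases the tree fails.

The local system has variables for the numbers $\pi_i$, for their residues modulo each of the primes, and, for each interval and prime, for the parities of $\rho$ that occur in a run. We impose $\pi_0=0$, each equation $\pi_i=\pi_{i-1}+z_i$, and the relation between $\pi_i$ and each of its residues. For each interval, prime and run, we impose the relation between $\rho$ and the parities of that run. Finally, a choice of $p$ and of a prime and a run for every phase determines all intervals, and we form a scope from all parities queried under this choice. Since $H=O(L/\log L)$, such a scope has size $O(H\log L)=O(L)$, and there are $n\cdot L^{O(H)}=2^{O(L)}$ of them. So the tree has constant width.

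Call $[l,r]$ \emph{good} if $\pi_l=\alpha_l$ and $\pi_r\ne\alpha_r$, and \emph{bad} otherwise. The initial interval is good with probability one, and the tree does not fail if the final interval is good. It suffices to show that a phase increases the probability of a bad interval by at most $2L^{-2}$.

Fix the random choices of the earlier phases. Condition on their answers, and on values of $\pi_l$ and $\pi_r$ for which the interval is good. This involves a set of constant width, and gives a solution $\mu'$. By Lemma~\ref{lem:tree}, it is enough to bound by $2L^{-2}$ the probability under $\mu'$ that the next interval is bad.

Fix $q$ and the seed, and let $\mathcal C_s$ be the event that $\pi_{m_s}\ne\alpha_{m_s}$ and $\rho_s=\rho'_s$. A value of $\rho$ determines all answers in the phase, and hence the returned index $s$. If $\rho=\rho'$, then $\mathcal C_\kappa$ holds. If $\rho\ne\rho'$ and the seed does not err, then $\pi_{m_s}\ne\alpha_{m_s}$, so the new interval is bad only if $s\ge2$ and $\mathcal C_{s-1}$ holds. Summing over the values of $\rho$, we get
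\[
\Pr[\text{the new interval is bad}]\le\mu'(\rho\ne\rho'\text{ and the seed errs})+\sum_{s=1}^\kappa\mu'(\mathcal C_s).
\]
Each term of this calculation involves only $\rho$, one run and at most two of the numbers $\pi_{m_s}$. No joint distribution of all these numbers is needed.

For fixed $q$, the distribution of $\rho$ under $\mu'$ does not depend on the seed, so the first term is at most $L^{-2}$ on average. The distribution of $\pi_{m_s}$ under $\mu'$ does not depend on $q$, and a non-zero integer of absolute value at most $2^L$ has at most $L$ prime divisors. So each $\mu'(\mathcal C_s)$ is at most $L^{-3}$ on average. Since $\kappa\le L$, the bound follows.
\end{proof}

We now combine the three trees. Step~3 below uses the observation behind Berkowitz's theorem on slice functions (see \cite{wegener}): if two different sets have equal size, then each has an element outside the other.

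\begin{proof}[Proof of Proposition~\ref{prop:select}]
Order the items so that $a_1\ge\cdots\ge a_n$. We start from the system of Lemma~\ref{lem:search} and extend it in two ways.

First, for all $1\le j\le h\le n$, add the network of the incidence vector $w$ of $[h]\setminus\{j\}$, and impose for each $s\in[M]$ the constraint
\begin{equation}\label{eq:count}
\sigma_s^w=[\pi_h-z_j\ge s].
\end{equation}

Second, let $0\le h\le n$, and let $\gamma\in[\frac1{4Ln},b]$ be an integer power of two. Define $w=w(h,\gamma)$ by $w_j:=0$ for $j\le h$ and $w_j:=\lfloor a_j/\gamma\rfloor$ for $j>h$. If $\one^\transp w\le M$, add the network of $w$. For each $s\in[M]$, add also the circuit of
\[
\tau_{h,\gamma,s}(z):=\Big[\sum_{j\le h}a_jz_j>b-\gamma(s+n)\Big],
\]
and impose the constraint
\begin{equation}\label{eq:link}
\sigma_s^w=1\quad\text{or}\quad\tau_{h,\gamma,s}=1 .
\end{equation}
This constraint holds whenever $a^\transp z\ge b$, because $w^\transp z<s$ implies $\sum_{j>h}a_jz_j<\gamma(s+n)$. The whole construction takes time $2^{O(L)}$.

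Now fix $y$, and let $p$ be the number of items with $a_j\ge U$. The tree has three steps.

\smallskip\noindent\textbf{Step 1}.
Query $\pi_p$. If $\pi_p=\alpha_p$, which is certain when $p=0$, put $h:=p$ and $y':=y$. Otherwise run the tree of Lemma~\ref{lem:search}, and fail if it fails. If it returns $i$ with $z_i=1$, return $i$. If it returns $i$ with $z_i=0$ and $y_i=1$, put $h:=i-1$ and $y':=y-e^i$.

If the tree has not stopped, let $U':=b-a^\transp y'$, which is $U$ or $U+a_i$. In both cases
\[
h\le p,\qquad\pi_h=\alpha_h,\qquad U'\ge U,\qquad a_j<U'\ \ \forall j>h,
\]
and $y'$ agrees with $y$ on $[h]$.

\smallskip\noindent\textbf{Step 2}.
Let $\gamma$ be the power of two with $\frac{U'}{4Ln}<\gamma\le\frac{U'}{2Ln}$, and put
\[
w:=w(h,\gamma),\qquad g:=\lfloor U'/\gamma\rfloor-n,\qquad s:=w^\transp y'+g .
\]
The number $g$ and all $w_j$ are less than $4Ln$, so the network of $w$ is present and $s\le M$. Also $g\ge U'/\gamma-2n\ge(1-\frac1L)U'/\gamma>0$. Query $\sigma_s^w$. If the answer is $1$, run the tree of Lemma~\ref{lem:sort} for $w,y',g$, and return the index $j$ that it finds. With probability one we have $y_j=0$, because $y$ and $y'$ differ only in a coordinate where $z$ is known to be $0$.

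\smallskip\noindent\textbf{Step 3}.
If the answer is $0$, then $\tau_{h,\gamma,s}=1$ is certain by \eqref{eq:link}. On the other hand $\tau_{h,\gamma,s}(y')=0$, since
\[
\sum_{j\le h}a_jy'_j=b-U'-\sum_{j>h}a_jy_j'\le b-\gamma(g+n)-\gamma w^\transp y'=b-\gamma(s+n).
\]
Lemma~\ref{lem:circuit} gives $j\le h$ with $z_j\ne y_j$. If $z_j=1$, return $j$. Otherwise let $\bar w$ be the incidence vector of $[h]\setminus\{j\}$. Then $\bar w^\transp y=\alpha_h-1$, and $\sigma^{\bar w}_{\alpha_h}=1$ is certain by \eqref{eq:count}. The tree of Lemma~\ref{lem:sort} for $\bar w,y,1$ finds an index in $[h]$ at which $y$ is $0$, and we return it.

\smallskip
The tree has constant width. Apart from leaves of probability zero it fails only in Step~1, so it fails with probability at most $2/L$. An index $j\le p$ is found with probability at most $x_j\le a_jx_j/U$. An index $j>p$ can be found only in Step~2. Let $x'$ be the conditional mean at the moment when Lemma~\ref{lem:sort} is applied there. The conditional probability of finding $j$ is at most
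\[
\frac{w_jx'_j}g\le\frac{a_jx_j'}{(1-\frac1L)U'}\le\Big(1+\frac2L\Big)\frac{a_jx'_j}U .
\]
Averaging with Lemma~\ref{lem:tree} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}

We take a violated cut, and search repeatedly for an item that either lies in $E$ or has a large coefficient in the cut. When the search can no longer make progress, the conditional mean nearly satisfies the cut. The cut is violated on average, so this cannot be the outcome too often.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $\mu$ be a solution of level at least $(T+1)d$ with mean $x$, let $\theta\in[\eta,1)$, and suppose that $v:=x^{\theta,E}\notin\A_k(K)$. Choose $k$ non-negative inequalities $Dz\ge f$, valid for $K$, such that $v$ is not in the convex hull of their $0/1$ solutions. Let
\[
P:=\{z\in\{0,1\}^n\mid Dz\ge f,\ z_j=0\ \forall j\in E\}.
\]

\begin{claim}\label{claim:cut}
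There is $c\ge0$, vanishing on $E$, such that $c^\transp z\ge1$ for all $z\in P$ and $c^\transp x<1-\theta$.
\end{claim}
\begin{cpf}
If $P=\emptyset$, take $c=0$. Otherwise let $F:=\{j\mid v_j=1\}$ and $C:=\{g\in\R^n\mid g_j\ge0\ \forall j\notin E\cup F\}$. If $v\in\conv(P)+C$, then $v$ dominates a point of $\conv(P)$, since $v$ is $1$ on $F$ and both points are $0$ on $E$. This is impossible, because the convex hull of the $0/1$ solutions of $Dz\ge f$ is increasing. Separating $v$ from $\conv(P)+C$ gives $c\ge0$, vanishing on $E\cup F$, with $0\le c^\transp v<\min_{z\in P}c^\transp z$. Scale $c$ so that this minimum is $1$. On the support of $c$ we have $x_j=(1-\theta)v_j$, so $c^\transp x<1-\theta$.
\end{cpf}

Put $\delta:=\frac\theta{4k}$ and $B:=\{j\mid c_j>\delta\}$. We build a tree in at most $T$ rounds, each of width $d$. At a current leaf of positive probability, let $x'$ be the conditional mean, and let $S\subseteq B$ be the set of elements of $B$ found so far. Then $x'_j=1$ for $j\in S$. Call the leaf \emph{successful} if an element of $E$ has been found. Call it \emph{paid} if it is not successful and $c^\transp x'\ge1-\theta/2$. Otherwise call it \emph{active}. At an active leaf, define
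\[
Y:=\sum_{j\in B\setminus S}c_jx_j',\qquad\theta':=Y+\frac\theta4,\qquad E':=E\cup(B\setminus S).
\]
Since $Y\le c^\transp x'<1-\theta/2$, we have $\theta'\in[\eta/4,1)$.

\begin{claim}\label{claim:active}
At an active leaf, $v':=(x')^{\theta',E'}\notin K$.
\end{claim}
\begin{cpf}
Suppose that $v'\in K$. Then $v'$ lies in the polytope
\[
\{\zeta\in[0,1]^n\mid D\zeta\ge f,\ \zeta_j=1\ \forall j\in S,\ \zeta_j=0\ \forall j\in E'\}.
\]
A vertex of this polytope that minimizes $c^\transp\zeta$ has at most $k$ fractional coordinates, none of them in $B$. Rounding them up gives $z\in P$ with $1\le c^\transp z\le c^\transp v'+k\delta$. So $c^\transp v'\ge1-\theta/4$. But the leaf is active, so
\[
c^\transp v'\le\frac{c^\transp x'-Y}{1-\theta'}<\frac{1-\theta'-\theta/4}{1-\theta'}\le1-\frac\theta4 ,
\]
a contradiction.
\end{cpf}

All conditional solutions that occur have level at least $d$. By Claim~\ref{claim:active} and the assumption on $K$, at each active leaf some tree of width $d$ finds an element of $E'$ with conditional probability at least $\theta'/4$. A round consists of attaching such a tree to every active leaf.

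Define a potential $\Psi$ to be $\theta'$ at an active leaf and $0$ at the other leaves. Consider one round at an active leaf. Let $x''$ be the conditional mean after the round, and put $\Psi^*:=\frac\theta4+\sum_{j\in B\setminus S}c_jx''_j$, with the old set $S$. By Lemma~\ref{lem:tree}, the expectation of $\Psi^*$ is $\theta'$. The new potential is always at most $\Psi^*$. If an element of $E'$ is found, it is at most $\Psi^*-\delta$. Indeed, finding $j\in B\setminus S$ removes the term $c_j>\delta$, and finding $j\in E$ makes the potential $0$, while $\Psi^*\ge\theta/4\ge\delta$. So the expected new potential is at most $(1-\delta/4)\theta'$.

Initially $\Psi\le1$. After $T$ rounds, its expectation is therefore at most $e^{-T\theta/(16k)}\le(\theta/4)^2$. Since $\Psi\ge\theta/4$ at active leaves, these have total probability at most $\theta/4$. By Lemma~\ref{lem:tree} and Claim~\ref{claim:cut}, the expectation of $c^\transp x'$ over the final leaves is less than $1-\theta$. So the paid leaves have total probability at most $\frac{1-\theta}{1-\theta/2}\le1-\frac\theta2$. The remaining probability, which is at least $\theta/4$, belongs to successful leaves.
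\end{proof}

\subsection{A Lower Bound on the Degree}

Sinha \cite{sinha} proved that there is a constant $\alpha>0$ such that, for $\frac2n\le\eps\le1$, every polytope that lies between the matching polytope $P_n$ of the complete graph $K_n$ and $(1+\eps)P_n$ needs at least $\binom n{\alpha/\eps}$ inequalities in any extended formulation. This was applied to packing problems in \cite{efrw}. Edge covers carry it over to covering problems.

\begin{proposition}\label{prop:lower}
For fixed $\eps\in(0,\frac12]$, a relaxation with the properties in Theorem~\ref{theo:main} needs $N^{\Omega(1/\eps)}$ inequalities in the worst case, already for $k=t=1$ and $0/1$ matrices.
\end{proposition}

\begin{proof}
Let $n$ be even, and let $Q$ be the set of non-negative vectors on the edges of $K_n$ in which every vertex has degree at least one, with all variables integer. For an odd vertex set $U$, let $x[U]$ be the weight of the edges inside $U$, and $x\langle U\rangle$ the weight of the edges meeting $U$. Adding the constraints of the vertices in $U$ shows that $x\langle U\rangle\ge(|U|+1)/2$ is valid for $\A_1(Q)$. If $x\in R$ has all degrees equal to one and $|U|\ge3$, then
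\[
x[U]=|U|-x\langle U\rangle\le|U|-(1-\eps)\frac{|U|+1}2\le(1+2\eps)\frac{|U|-1}2 .
\]
Let $R^\downarrow$ be the set of non-negative vectors dominated by such a point $x$. By Edmonds' description of $P_n$ \cite{edmonds}, $R^\downarrow\subseteq(1+2\eps)P_n$. Every matching of $K_n$ extends to a perfect matching, so $P_n\subseteq R^\downarrow$. A formulation of $R$ gives one of $R^\downarrow$ with $O(n^2)$ more inequalities. As $N=O(n^3)$, Sinha's theorem gives the bound.
\end{proof}

\section{Conclusion}

With $k+1$ constraints, the $k$-aggregation closure of a covering polyhedron is already $\Pi_2^p$-hard. Yet, up to a factor $1+\eps$, any fixed number of rounds is dominated by one linear program of polynomial size, whatever the number of constraints. The program is far too large for computation, and it would be useful to have a simpler local system for Proposition~\ref{prop:select}. Proposition~\ref{prop:round} holds for arbitrary covering sets in the cube, so the approximation extends to any class of covering sets for which traceability can be established. We leave open whether the logarithmic factor in the degree is needed, and whether membership in $\A_k(Q)$ remains in $\Pi_2^p$ without upper bounds.

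\begin{thebibliography}{99}

\bibitem{aks} M. Ajtai, J. Koml\'os, and E. Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3:1--19, 1983.

\bibitem{basujiang} A. Basu and H. Jiang. Two-halfspace closure. arXiv:2006.11587, 2020.

\bibitem{bazzi} A. Bazzi, S. Fiorini, S. Huang, and O. Svensson. Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737, 2016.

\bibitem{bm} D. Bienstock and B. McClosky. Tightening simple mixed-integer sets with guaranteed bounds. \emph{Mathematical Programming}, 133:337--363, 2012.

\bibitem{bz} D. Bienstock and M. Zuckerberg. Approximate fixed-rank closures of covering problems. \emph{Mathematical Programming}, 105:9--27, 2006.

\bibitem{bodur} M. Bodur, A. Del~Pia, S.~S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. \emph{Mathematical Programming}, 171:331--359, 2018.

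\bibitem{capraraletchford} A. Caprara and A.~N. Letchford. On the separation of split cuts and related inequalities. \emph{Mathematical Programming}, 94:279--294, 2003.

\bibitem{carr} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{Proceedings of SODA}, pages 106--115, 2000.

\bibitem{chenzhu} R. Chen and H. Zhu. The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311, 2022.

\bibitem{delpia} A. Del~Pia, D. Gijswijt, J. Linderoth, and H. Zhu. Integer packing sets form a well-quasi-ordering. \emph{Operations Research Letters}, 49:226--230, 2021.

\bibitem{edmonds} J. Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{Journal of Research of the National Bureau of Standards B}, 69:125--130, 1965.

\bibitem{eisenbrand} F. Eisenbrand. On the membership problem for the elementary closure of a polyhedron. \emph{Combinatorica}, 19:297--300, 1999.

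\bibitem{efrw} F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23:1001--1018, 1994.

\bibitem{fhw} S. Fiorini, T. Huynh, and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358, 2017.

\bibitem{fischettilodi} M. Fischetti and A. Lodi. On the knapsack closure of 0-1 integer linear programs. \emph{Electronic Notes in Discrete Mathematics}, 36:799--804, 2010.

\bibitem{friezeclarke} A.~M. Frieze and M.~R.~B. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. \emph{European Journal of Operational Research}, 15:100--109, 1984.

\bibitem{kw} M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM Journal on Discrete Mathematics}, 3:255--265, 1990.

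\bibitem{lodi} A. Lodi, T.~K. Ralphs, and G.~J. Woeginger. Bilevel programming and the separation problem. \emph{Mathematical Programming}, 146:437--458, 2014.

\bibitem{mastrolilli} M. Mastrolilli. High degree sum of squares proofs, Bienstock-Zuckerberg hierarchy, and Chv\'atal-Gomory cuts. \emph{SIAM Journal on Optimization}, 30:798--822, 2020.

\bibitem{newman} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39:67--71, 1991.

\bibitem{pashkovich} K. Pashkovich, L. Poirrier, and H. Pulyassary. The aggregation closure is polyhedral for packing and covering integer programs. \emph{Mathematical Programming}, 195:1135--1147, 2022.

\bibitem{pritchard} D. Pritchard. An LP with integrality gap $1+\epsilon$ for multidimensional knapsack. arXiv:1005.3324, 2010.

\bibitem{sa} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3:411--430, 1990.

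\bibitem{sinha} M. Sinha. Lower bounds for approximating the matching polytope. In \emph{Proceedings of SODA}, 2018.

\bibitem{stockmeyer} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem{wegener} I. Wegener. \emph{The Complexity of Boolean Functions}. Wiley-Teubner, 1987.

\bibitem{zhu} H. Zhu. The $k$-aggregation closure for covering sets. arXiv:1911.12943, 2019.

\end{thebibliography}

\end{document}
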